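# The Complexity of Tutoring Bounded Learners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Juba and Williams proved that every consistent on-line learner with $s$ bits of state has a custom "tutoring" sequence of $O(sn)$ examples, after which it never again errs on its $n$-bit target concept. Their proof is nonconstructive. We ask how hard it is to *find* such a sequence, given circuits for the learner and the concept. Merely checking a proposed sequence turns out to be PSPACE-complete, but finding one is much easier. We prove the following:

- A randomized polynomial-time algorithm with an NP oracle finds a tutoring sequence of length $O(sn)$ for every consistent learner. The task is also NP-hard, so it is equivalent to SAT under randomized reductions.
- Finding a sequence that is shorter by a constant factor is PSPACE-hard, even for learners that can be taught with a single example.
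- If the tutor has time to enumerate the domain, an oracle for statistical zero knowledge can replace the NP oracle. Without an oracle, and under the decisional Diffie–Hellman assumption, such a tutor may have to present almost the entire domain.
- Removing the randomness from the first algorithm would imply nearly maximal circuit lower bounds for $\mathsf{E}^{\mathsf{NP}}$.

**Categories and Subject Descriptors:** F.1.3 (Reducibility and completeness); I.2.6 (Learning)

## 1. INTRODUCTION

In 1984, Benjamin Bloom [2] reported that individually tutored students outperformed conventionally taught students by about two standard deviations. He presented this as a problem, because tutoring costs too much to offer to everyone.

Tutoring has an even larger advantage in the model of Juba and Williams [14]. Their learners are arbitrary on-line algorithms that keep $s$ bits of state and are *consistent*: they never mislabel an example they have already seen. A single sequence that teaches all such learners must list all $2^n$ examples. Yet each individual learner has a sequence of only $O(sn)$ examples after which it never makes another mistake. Juba and Williams conclude that slow learning can always be blamed on the teacher.

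We ask about the cost. *Given the code of a consistent learner, how hard is it to work out what to show it?*

There is reason for pessimism. The tutor must rule out mistakes in every possible future, and a bounded learner can spend exponentially many trials on a polynomial-space computation before deciding where to err. The existence proof avoids the future by looking at the past. It repeatedly samples from the examples that lie on *no* path to the learner's current state. But even if only short paths are counted, these examples form a coNP set, and the standard way to sample from such a set uses a $\Sigma_2^p$ oracle.

We show that a tutor can succeed without ever finding out which examples the learner is missing.

### 1.1 Our Results

A tutor receives circuits for a learner and a target concept, of total size $L$, with the promise that the learner is consistent. It must print a *tutoring sequence*, one after which the learner has identified the concept in the sense of [14]. (Section 2 has the definitions.) Our main result matches the length given by the existence proof.

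**THEOREM 1.1. (SHORT TUTORING SEQUENCES FROM AN NP ORACLE.)** *There is a randomized algorithm with an NP oracle that, given a consistent learner with $s$-bit states and $n$-bit examples and given $\delta\in(0,1)$, runs in time $\mathrm{poly}(L,\log\frac1\delta)$ and prints $O(s(n+\log\frac1\delta))$ examples. With probability at least $1-\delta$, they form a tutoring sequence.*

One might hope to do better on learners that have much shorter sequences, or at least to check the output. Both tasks are far harder.

**THEOREM 1.2. (SHORTER SEQUENCES ARE PSPACE-HARD.)** *There is a polynomial $p$ with the following property. Given a quantified Boolean formula $\varphi$ and integers $n,s$ with $\max(8n,p(|\varphi|))\le s\le 2^{n/2}$, one can construct in time $\mathrm{poly}(s)$ a consistent learner with $s$-bit states and $n$-bit examples such that*

1. *it has a tutoring sequence of length one, and*
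2. *every tutoring sequence of length at most $sn/2000$ begins with an example whose last bit is the truth value of $\varphi$.*

*Moreover, deciding whether a given sequence tutors a given consistent learner is PSPACE-complete.*

So the complexity of tutoring has a threshold at length $\Theta(sn)$. With a small constant in front of $sn$ the problem is PSPACE-hard, and with a large constant it reduces to SAT.

Short sequences remain worthwhile when the domain is small enough to enumerate, as long as $sn\ll 2^n$. In that setting a weaker oracle suffices.

**THEOREM 1.3. (SMALL DOMAINS NEED ONLY SZK.)** *The guarantee of Theorem 1.1 can also be achieved in time $\mathrm{poly}(L,2^n,\log\frac1\delta)$ with an oracle for the SZK-complete problem Statistical Difference.*

Since $\mathsf{BPP}^{\mathsf{SZK}}\subseteq \mathsf{AM}\cap\mathsf{coAM}$ [18], tutoring at this length over polynomial-size domains is not NP-hard unless the polynomial hierarchy collapses. Theorem 1.2 covers these domains too (take $s=2^{n/4}$), so here a constant factor in the length separates SZK from PSPACE. The remaining difficulty is cryptographic.

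**THEOREM 1.4. (LEARNERS CAN HIDE WHAT THEY NEED.)** *Assume the decisional Diffie–Hellman problem is hard. For every $\varepsilon>0$ and all large $n$, one can sample in time $2^{O(n)}$ a consistent learner with $s\le 2^{\varepsilon n}$ that has a tutoring sequence of length one, so that the following holds. Every randomized $2^{O(n)}$-time tutor that prints at most $\ell$ examples succeeds on this learner with probability at most $\ell/(2^n-2)+2^{-\omega(n)}$.*

Finally, we account for the two resources used in Theorem 1.1.

**THEOREM 1.5. (DETERMINISTIC TUTORS IMPLY CIRCUIT LOWER BOUNDS.)** *Finding a tutoring sequence of polynomial length is NP-hard. If it can be done in deterministic polynomial time with an NP oracle, then some language in $\mathsf{E}^{\mathsf{NP}}$ requires circuits of size $\Omega(2^n/n)$.*

### 1.2 Existing work on computing teaching sequences

The closest earlier result is the existence theorem [14, Theorem 1.6]. We know of no earlier study of the associated search problem.

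For the teaching dimension of Goldman and Kearns [10], computing optimal teaching sets is NP-hard [21], and Manurangsi [19] proved a conditional lower bound for the recursive variant. Those problems concern concept classes, and involve no learner with a state. Dasgupta, Hsu, Poulis, and Zhu [7] teach an unknown batch learner by inspecting its classifier and doubling the weights of the points it mislabels. We also double weights, an idea familiar from Clarkson's algorithm [6]. However, current errors cannot guide our tutor, since the learner may be correct everywhere now and wrong later.

A learner that delays identification is closely related to a deterministic streaming algorithm that names an item missing from its input. This problem was studied by Stoeckl [22]. The proof of Theorem 1.2 needs such an algorithm as a component. Ours follows his idea of narrowing the candidates in stages; using his algorithm unchanged would lose a factor of $\log s$.

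### 1.3 Compression, zero knowledge, and other borrowed themes

Drucker [9] showed that a compressing map is statistically insensitive to most of its inputs, and combined this with Statistical Difference to limit instance compression. Dell [8] recast the argument using random subsets. Our Lemma 3.2 is their lemma in Dell's form. They use it to prove that suitable nonuniform advice exists for a fixed map. We need a uniform algorithm, against a map that changes after every lesson, and we cannot afford to sample from the examples that our lessons failed to convey.

Sampling with an NP oracle to shrink a set of candidates appears in the work of Bshouty et al. [3] and Cai [4]. The learner of Theorem 1.4 adapts homomorphic private information retrieval [16] and resembles a somewhere statistically binding hash [12]. Liu and Vaikuntanathan [17] showed that an SZK oracle breaks single-round private information retrieval, which parallels Theorem 1.3. Theorem 1.5 rests on a theorem of Korten and Pitassi [15]. It fits a theme of Chen, Jin, Santhanam, and Williams [5], that making simple space lower bounds constructive has strong consequences.

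## 2. PRELIMINARIES AND DEFINITIONS

We use the model of [14] at a fixed example length. Let $X=\{0,1\}^n$.

**DEFINITION 2.1 (LEARNERS AND TUTORING).** *An instance consists of an initial state $\sigma_0\in\{0,1\}^s$ and circuits for a concept $h:X\to\{0,1\}$, a prediction rule $\mathtt{EVAL}$, and an update rule $\mathtt{UPDATE}$. Its total size is $L\ge s+n$. On the example $x$, the learner moves from $\sigma\in\{0,1\}^s$ to*
$$\sigma\cdot x=\mathtt{UPDATE}(\sigma,x,\mathtt{EVAL}(\sigma,x),h(x))\in\{0,1\}^s .$$
*We extend this notation to sequences $w\in X^*$.*

*The learner is* consistent *if $\mathtt{EVAL}(\sigma_0\cdot w,x)=h(x)$ whenever $x$ occurs in $w$. A sequence $w$ is a* tutoring sequence *if $\mathtt{EVAL}(\sigma_0\cdot wv,x)=h(x)$ for all $v\in X^*$ and $x\in X$.*

Mistakes arbitrarily far in the future count against the tutor. This strengthens our algorithms, and Theorem 1.2 depends on it.

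All our hard instances have the empty (all-zeroes) concept as their target. With $n+1$ more bits of state, each becomes consistent for all singleton concepts as well: on a positive example $y$, it switches permanently to the singleton for $y$.

The next notion of knowledge is also from [14].

**DEFINITION 2.2 (KNOWLEDGE AND SATURATION).** *A state $\sigma$* knows *$x$ if $\sigma=\sigma_0\cdot w$ for some $w$ containing $x$. It is* saturated *if it knows every $x\in X$.*

**PROPOSITION 1.** *If $\sigma$ knows $x$, then so does $\sigma\cdot v$ for every $v$. If the learner is consistent and $\sigma_0\cdot w$ is saturated, then $w$ is a tutoring sequence.*

PROOF. If $\sigma=\sigma_0\cdot u$ and $u$ contains $x$, then $\sigma\cdot v=\sigma_0\cdot uv$ and $uv$ contains $x$. A consistent learner labels $x$ correctly in every state that knows $x$. □

We write $\Delta$ for statistical distance. In the promise problem *Statistical Difference*, the input is a pair of sampling circuits. It is a yes-instance if their output distributions have distance at least $2/3$, and a no-instance if they have distance at most $1/3$. The problem is complete for SZK [20]. An oracle for it may answer arbitrarily outside the promise.

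A prover can show that two distributions are far apart by telling which one a sample came from. The public-coin transformation [11], round reduction, and amplification [1] turn this protocol into the following standard form.

**FACT 2.1 (STATISTICAL DIFFERENCE IS IN AM).** *There is a polynomial-time predicate $V$ such that the following holds for every instance $I$ and integer $a\ge1$, where $\rho$ and $y$ have fixed lengths polynomial in $|I|$ and $a$. Over a uniform $\rho$, the statement $\exists y\,V(I,1^a,\rho,y)$ holds with probability at least $1-2^{-a}$ if $I$ is a yes-instance, and at most $2^{-a}$ if $I$ is a no-instance.*

We also use a weak form of sampling with an NP oracle [13, 23]. Since we need it for nondeterministic circuits, the appendix gives a proof.

**LEMMA 2.1.** *There is a randomized polynomial-time algorithm with an NP oracle that, given a nondeterministic circuit accepting a nonempty set $S\subseteq\{0,1\}^b$, outputs a $b$-bit string. Each $y\in S$ is output with probability at least $1/(64|S|)$.*

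## 3. TUTORING CONSISTENT LEARNERS FROM THEIR CODE

By Proposition 1, it suffices to reach a saturated state. This goal makes sense for any transition circuit, whether or not it comes from a learner, and we achieve it in that generality.

**THEOREM 3.1. (SATURATING A TRANSITION CIRCUIT.)** *Suppose we are given $\sigma_0\in\{0,1\}^s$, a circuit of size $L\ge s+n$ for a map $(\sigma,x)\mapsto\sigma\cdot x$, and $\delta\in(0,1)$. A randomized algorithm can print a sequence $w$ of length $O(s(n+\log\frac1\delta))$ such that $\sigma_0\cdot w$ is saturated with probability at least $1-\delta$. It can be implemented*

*(a) in time $\mathrm{poly}(L,\log\frac1\delta)$ with an NP oracle, or*

*(b) in time $\mathrm{poly}(L,2^n,\log\frac1\delta)$ with a Statistical Difference oracle.*

### 3.1 Short sequences from an NP oracle

The idea is to randomize each lesson, and then ask of each $x$ whether the learner would *notice* if $x$ were slipped into it. If the learner would not notice, then it probably ends in a state that knows $x$, even though it was never shown $x$. If it would notice, then this fact has an Arthur–Merlin proof. So the examples that need more attention form an NP set once Arthur's coins are fixed, and we can sample from that set.

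Let $m$ be the least power of two with $m\ge 3200s$.

**DEFINITION 3.1 (PLANS, LESSONS, AND EXPOSURE).** *A* plan *$P$ is a list of $m$ slots, one of which is blank while the others hold examples. For $r\in\{0,1\}^m$, the* lesson *$P(r)$ lists, in order, the examples in the nonblank slots $j$ with $r_j=1$. The sequence $P(r;x)$ is the same, with $x$ inserted at the position of the blank. The* exposure *of $x$ at the state $\tau$ is*
$$e(\tau,P,x)=\Delta\big(\tau\cdot P(r),\ \tau\cdot P(r;x)\big),$$
*where $r$ is uniform. To* draw a plan from *a distribution $\nu$ on $X$, choose the blank uniformly and fill the other slots independently from $\nu$.*

**LEMMA 3.1.** *If $\tau$ is reachable from $\sigma_0$, then $\Pr_r[\tau\cdot P(r)\text{ does not know }x]\le e(\tau,P,x)$.*

PROOF. The state $\tau\cdot P(r;x)$ knows $x$ for every $r$. Hence the set of states that do not know $x$ has probability zero under one of the two distributions, and at most $e(\tau,P,x)$ under the other. □

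A learner with little state cannot notice many examples.

**LEMMA 3.2 (AFTER DRUCKER [9] AND DELL [8]).** *Fix a state $\tau$ and a distribution $\nu$ on $X$. If a plan $P$ and an example $x$ are drawn independently from $\nu$, then $\Pr[e(\tau,P,x)>1/3]\le 1/256$.*

PROOF. We can generate $(P,x)$ by drawing $a_1,\dots,a_m$ independently from $\nu$, choosing $i$ uniformly, blanking slot $i$, and setting $x=a_i$.

Fix $a_1,\dots,a_m$. For uniform $r$, let $Q$ be the state reached from $\tau$ on the subsequence $(a_j:r_j=1)$. Let $Q_{i,b}$ be its distribution conditioned on $r_i=b$. If slot $i$ is blanked, the exposure of $x$ is $e_i=\Delta(Q_{i,0},Q_{i,1})$.

The distribution of $Q$ is the average of $Q_{i,0}$ and $Q_{i,1}$, so it has distance $e_i/2$ from each. Measuring information in nats, Pinsker's inequality gives
$$I(r_i;Q)=\tfrac12\sum_{b\in\{0,1\}}\mathrm{KL}(Q_{i,b}\,\|\,Q)\ \ge\ e_i^2/2 .$$
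The bits $r_i$ are independent, so $\sum_i I(r_i;Q)\le I(r;Q)\le s\ln2$. Thus at most $18s\ln 2$ indices have $e_i>1/3$, and $18s\ln2/m\le1/256$. □

**The tutor.** Let $k=\lceil\log_2(3/\delta)\rceil$ and $T=6(n+k)$. The tutor starts at $\tau_0=\sigma_0$ and works for $T$ rounds. In round $t$ it *flags* a set $F_t\subseteq X$, and each flag doubles the weight of an example. Formally, put
$$c_t(x)=|\{j\le t:x\in F_j\}|,\qquad W_t=\sum_{x\in X}2^{c_t(x)},\qquad \mu_t(x)=\frac{2^{c_{t-1}(x)}}{W_{t-1}} .$$
Round $t$ has three steps.

1. Draw a plan $P_t$ from a distribution $\nu_t$ that is determined by the earlier rounds and satisfies $\nu_t(x)\ge\mu_t(x)/64$ for all $x$.
2. Choose $F_t$. We call the round *sound* if $F_t$ contains every $x$ with $e(\tau_{t-1},P_t,x)\ge2/3$ and no $x$ with $e(\tau_{t-1},P_t,x)\le1/3$.
3. Choose a fresh uniform $r$, print the lesson $P_t(r)$, and set $\tau_t=\tau_{t-1}\cdot P_t(r)$.

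The output has length at most $mT=O(s(n+\log\frac1\delta))$. We analyze the process first, and then implement steps 1 and 2.

**LEMMA 3.3.** *The probability that all rounds are sound and $\tau_T$ is not saturated is at most $2\cdot2^{-k}$.*

PROOF. Let $G_t$ be the indicator that the first $t$ rounds are sound, with $G_0=1$.

*No example is flagged often.* Condition on the first $t-1$ rounds, and let
$$B_t=\{x:e(\tau_{t-1},P_t,x)>1/3\}.$$
By step 1 and Lemma 3.2,
$$\mathbb E[\mu_t(B_t)]\le64\,\mathbb E[\nu_t(B_t)]\le1/4 .$$
We have $W_t=W_{t-1}(1+\mu_t(F_t))$, and $F_t\subseteq B_t$ in a sound round. Hence
$$G_tW_t\le G_{t-1}W_{t-1}(1+\mu_t(B_t)),$$
and by induction $\mathbb E[G_TW_T]\le2^n(5/4)^T$.

If some $x$ has $c_T(x)\ge T/2$, then $W_T\ge2^{T/2}$. Since $(25/32)^3<1/2$, Markov's inequality gives
$$\Pr[G_T=1\text{ and }\exists x:\ c_T(x)\ge T/2]\ \le\ 2^n(25/32)^{T/2}\ \le\ 2^{-k}. \tag{1}$$

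*An example that is often unflagged becomes known.* Fix $x$, and define
$$Z_t=G_t\cdot\mathbf 1[\tau_t\text{ does not know }x]\cdot(3/2)^{\,t-c_t(x)} .$$
Condition on everything before step 3 of round $t$. There are three cases.

- If $G_t=0$ or $\tau_{t-1}$ knows $x$, then $Z_t=0$, using Proposition 1.
- Otherwise, if $x\in F_t$, the exponent is unchanged, so $Z_t\le Z_{t-1}$.
- Otherwise the round is sound and $x\notin F_t$, so $x$ has exposure less than $2/3$. By Lemma 3.1, $Z_t=\frac32Z_{t-1}$ with probability less than $2/3$, and $Z_t=0$ with the remaining probability.

In each case the conditional expectation of $Z_t$ is at most $Z_{t-1}$. So $\mathbb E[Z_T]\le Z_0\le1$, and
$$\Pr[G_T=1,\ c_T(x)<T/2,\ \tau_T\text{ does not know }x]\ \le\ (2/3)^{T/2}\ \le\ 2^{-n-k}. \tag{2}$$
Summing (2) over all $x$ and adding (1) proves the lemma. □

PROOF OF THEOREM 3.1(a). Let $I_{t,x}$ be the pair of circuits
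$$r\mapsto\tau_{t-1}\cdot P_t(r),\qquad r\mapsto\tau_{t-1}\cdot P_t(r;x),$$
padded to a length independent of $x$. The state $\tau_{t-1}$ and the plan $P_t$ are hard-wired as explicit strings. So $I_{t,x}$ has size $\mathrm{poly}(L)$ in every round, and it is computable from $x$ in polynomial time.

For step 2, let $a=n+k+\lceil\log_2T\rceil$, choose a single random string $\rho_t$, and define
$$F_t=\{x:\exists y\ V(I_{t,x},1^a,\rho_t,y)\}.$$
The tutor stores $F_t$ as a nondeterministic circuit. By Fact 2.1 and a union bound over $x$ and $t$, all rounds are sound except with probability $2^{-k}$.

For step 1, consider
$$S_t=\{(x,u)\in X\times\{0,1\}^{t-1}:\ x\in F_j\text{ for every }j\text{ with }u_j=1\}.$$
This set is nonempty. Its definition asks only for membership in the sets $F_j$, never for nonmembership, so it has a nondeterministic circuit of polynomial size. Each $x$ occurs in exactly $2^{c_{t-1}(x)}$ pairs, so $|S_t|=W_{t-1}$. Let $\nu_t$ be the distribution of the first component when Lemma 2.1 is applied to $S_t$. Then $\nu_t(x)\ge\mu_t(x)/64$ for every $x$, and independent runs of the sampler fill the slots of $P_t$.

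The running time is $\mathrm{poly}(L,k)$. By Lemma 3.3, the total failure probability is at most $3\cdot2^{-k}\le\delta$. □

**REMINDER OF THEOREM 1.1.** *With an NP oracle, a tutoring sequence of length $O(s(n+\log\frac1\delta))$ for a consistent learner can be found with probability $1-\delta$ in time $\mathrm{poly}(L,\log\frac1\delta)$.*

PROOF. Compose $h$, $\mathtt{EVAL}$, and $\mathtt{UPDATE}$ into a circuit for $\sigma\cdot x$. Apply Theorem 3.1(a) and Proposition 1. □

### 3.2 Tutoring over small domains

When the tutor can enumerate $X$, sampling is easy, and only the flags require an oracle.

**REMINDER OF THEOREM 1.3.** *The guarantee of Theorem 1.1 can be achieved in time $\mathrm{poly}(L,2^n,\log\frac1\delta)$ with a Statistical Difference oracle.*

PROOF. It suffices to prove Theorem 3.1(b). In step 2, query the oracle on $I_{t,x}$ for every $x$, and flag those it accepts. Every round is then sound.

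In step 1, the weights are explicit integers. Choose a uniform integer of $\lceil\log_2W_{t-1}\rceil$ bits. Assign $2^{c_{t-1}(x)}$ of its possible values to each $x$, and assign the leftover values arbitrarily. The resulting distribution satisfies $\nu_t\ge\mu_t/2$. Lemma 3.3 completes the proof. □

We next construct a learner that notices one particular example, although no efficient tutor can tell which.

Our assumption is that a polynomial-time generator, on input $1^\lambda$, produces a group $\langle g\rangle$ of $\lambda$-bit prime order $q$, with efficient operations, in which the decisional Diffie–Hellman problem is hard. We use ElGamal encryption. For a secret key $\kappa^*$ and public key $y=g^{\kappa^*}$, an encryption of $M$ is $(g^r,y^rM)$ with $r$ uniform modulo $q$. Multiplying ciphertexts coordinatewise multiplies their plaintexts. Under the assumption, encryptions of $1$ and of $g$ are computationally indistinguishable.

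**REMINDER OF THEOREM 1.4.** *Under this assumption, for every $\varepsilon>0$ one can sample consistent learners with $s\le2^{\varepsilon n}$ that have one-example tutoring sequences, but on which every $2^{O(n)}$-time tutor printing at most $\ell$ examples succeeds with probability at most $\ell/(2^n-2)+2^{-\omega(n)}$.*

PROOF. Let $\lambda=2^{\lceil n/C\rceil}$ for a large constant $C$, and generate a group and a key pair. Reserve two examples as *key examples*, standing for the bits 0 and 1, and call the others *ordinary*. Choose an ordinary example $z$ uniformly. Let $E_z$ be a random encryption of $g$, and let $E_x$ be a random encryption of $1$ for every other ordinary $x$.

The learner's circuits depend only on the group, the public key, and the table $(E_x)$. Its state has three parts:

- a ciphertext $E$, initially $(1,1)$;
- a counter $j$, initially 0;
- a $\lambda$-bit register $\kappa$, initially 0.

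A key example shifts its bit into $\kappa$. An ordinary example $x$ multiplies $E$ by $E_x$ and replaces $j$ by $\min(j+1,q)$. The state has $\mathrm{poly}(\lambda)$ bits, which is at most $2^{\varepsilon n}$ for large $C$ and $n$.

The learner predicts 1 on $x$ exactly when $x$ is ordinary, $j<q$, $g^\kappa=y$, and the key $\kappa$ decrypts $E_x$ to $g$ and $E$ to $1$.

The plaintext of $E$ is $g^i$, where $i$ is the number of times $z$ has appeared. When $j<q$ we have $i\le j<q$, so this plaintext is $1$ only if $i=0$. Hence the learner predicts 1 only on $z$, and only before it has seen $z$. It is therefore consistent for the empty concept, and $z$ alone is a tutoring sequence.

Conversely, let $w$ have length less than $q$ and omit $z$. If we follow $w$ by key examples spelling $\kappa^*$, the learner mislabels $z$. Since $q\ge 2^{\lambda-1}$ exceeds the tutor's running time for large $n$, a successful tutor must print $z$.

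The whole experiment runs in time $2^{O(n)}=\mathrm{poly}(\lambda)$. So replacing $E_z$ by an encryption of $1$ changes the probability of printing $z$ by at most $\lambda^{-\omega(1)}=2^{-\omega(n)}$. After this replacement, $z$ is independent of the tutor's input, and is printed with probability at most $\ell/(2^n-2)$. □

### 3.3 Deterministic tutors imply circuit lower bounds

In the *Linear Ordering Principle* problem, we are given a circuit for a relation $\prec$ on $\{0,1\}^n$. We must find either its minimum element or a violation of the axioms of a strict linear order. Korten and Pitassi [15] proved that some language decidable in time $2^{O(n)}$ with an oracle for this problem requires circuits of size $\Omega(2^n/n)$.

**REMINDER OF THEOREM 1.5.** *Finding a polynomial-length tutoring sequence is NP-hard. A deterministic polynomial-time tutor with an NP oracle implies that $\mathsf E^{\mathsf{NP}}$ requires circuits of size $\Omega(2^n/n)$.*

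PROOF. Given a strict linear order $\prec$, let the learner store the least example seen so far, using $n+1$ bits. Initially it predicts 1 everywhere. Afterwards it predicts 1 exactly on the examples strictly below the stored one.

This learner is consistent for the empty concept. A sequence tutors it if and only if the sequence contains the minimum of $\prec$. So we can find the minimum by scanning any tutoring sequence.

Given a Boolean formula, order its satisfying assignments before its other assignments, and order each group lexicographically. The minimum satisfies the formula if any assignment does. This proves NP-hardness.

Now suppose the deterministic tutor exists. Given any relation $\prec$, use the NP oracle to search for a violation of the axioms. If there is none, run the tutor to find the minimum. This solves the Linear Ordering Principle in $\mathsf{FP}^{\mathsf{NP}}$, so the language of Korten and Pitassi lies in $\mathsf E^{\mathsf{NP}}$. □

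## 4. SHORTER TUTORING SEQUENCES

The learner for Theorem 1.2 treats its first example as a guess at the value of a formula, and then slowly checks the guess. If the guess was wrong, the learner makes a mistake. Consistency requires this mistake to fall on an unseen example, so the learner must keep one in reserve for as long as the tutor is talking.

**LEMMA 4.1.** *Let $8n\le s\le2^{n/2}$. There is a deterministic streaming algorithm on $(n-1)$-bit inputs, with at most $s/2$ bits of state and $\mathrm{poly}(s)$ time per operation, that at every moment either names a string it has not received or has given up. It does not give up within its first $sn/2000$ inputs.*

PROOF. The hypotheses force $s\ge96$. Let $K=4^{d_0}$ be the largest power of 4 that is at most $s/96$, and let $D=\lfloor(n-1)/2\rfloor$. Then $K>s/384$ and $d_0\le n/4-3$, so $D-d_0>n/4$. Read the first $2D$ bits of each input as a word of length $D$ over a four-letter alphabet.

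*The algorithm.* We keep a set $\Lambda$ of words of a common length $d$. Initially $\Lambda$ contains all $4K$ words of length $d=d_0+1$. On each input, delete its length-$d$ prefix from $\Lambda$, if present. When $|\Lambda|$ falls to $3K$, give up permanently if $d=D$. If $d<D$, do the following.

1. Cut $\Lambda$ into three lexicographically consecutive parts of $K$ words each.
2. Keep a part with the fewest distinct prefixes.
3. Replace each of its words by its four one-letter extensions, and increase $d$ by one.

By induction, no input received so far has a prefix in $\Lambda$. So the algorithm can name the first word of $\Lambda$, padded with zeroes.

*Duration.* Each input causes at most one deletion, and each length $d_0+1,\dots,D$ lasts for $K$ deletions. Giving up therefore takes at least $K(D-d_0)>sn/1536$ inputs.

*Space.* The trie of $\Lambda$ has one node for each prefix of a word in $\Lambda$, including the empty prefix and the words themselves. We claim that it always has at most $6K+D$ nodes. Initially it has $(16K-1)/3$ nodes, and deletions add none.

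Consider a cut. The words with a given prefix are consecutive. So a node that belongs to several of the three parts' tries is counted one extra time for each boundary between parts that it spans. A node spanning a boundary is a proper prefix of the last word before that boundary, so at most $d$ nodes span each of the two boundaries. The three tries thus have at most
$$(6K+D)+2d\le6K+3D$$
nodes in total, and the one we keep has at most $2K+D$. Step 3 adds $4K$ nodes, which proves the claim.

Store the trie in preorder, with four bits per node to indicate its children, and pad with zeroes. The all-zeroes string is unused, and can mean "given up." The state has $4(6K+D)\le s/4+2n\le s/2$ bits. □

**REMINDER OF THEOREM 1.2.** *For $\max(8n,p(|\varphi|))\le s\le2^{n/2}$, one can construct a consistent learner with a one-example tutoring sequence, such that every tutoring sequence of length at most $sn/2000$ begins with an example whose last bit is the truth value of $\varphi$. Checking tutoring sequences is PSPACE-complete.*

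PROOF. Fix a deterministic polynomial-space machine that evaluates quantified Boolean formulas. Choose $p$ so that its configurations on $\varphi$ fit in $s/2-2$ bits. The learner's state consists of

- a configuration of this machine, initially its starting configuration on $\varphi$;
- a state of the algorithm from Lemma 4.1;
- a guess $\beta\in\{0,1,\bot\}$, initially $\bot$.

On an example $x=x_1\cdots x_n$, the learner advances the machine by one step, unless it has halted. If $\beta=\bot$, it sets $\beta=x_n$. If $x_1=1$, it passes $x_2\cdots x_n$ to the streaming algorithm.

The learner predicts 1 on $x$ exactly when the machine has halted with some answer $b$, the guess is $\beta=1-b$, and $x$ is 1 followed by the string that the streaming algorithm currently names. Such an $x$ has never been seen, so the learner is consistent for the empty concept. Its circuits can be built in time $\mathrm{poly}(s)$.

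Let $b$ be the truth value of $\varphi$. After a first example ending in $b$, the learner never predicts 1. So that example alone is a tutoring sequence.

Now suppose that $w$ passes at most $sn/2000$ inputs to the streaming algorithm, and that $w$ is empty or begins with an example ending in $1-b$. Follow $w$ by one or more copies of the example $0^{n-1}(1-b)$, until the machine has halted. These copies are not passed to the streaming algorithm, so it still names some string $u$. Since $\beta=1-b$, the learner mislabels $1u$. Thus $w$ is not a tutoring sequence, which proves item 2.

In particular, the single example $0^{n-1}1$ is a tutoring sequence if and only if $\varphi$ is true. So checking is PSPACE-hard. It is in PSPACE by Savitch's theorem, because $w$ fails exactly when a state that mislabels some example is reachable from $\sigma_0\cdot w$. □

## 5. CONCLUSION

The tutoring sequences of Juba and Williams are as easy to find as satisfying assignments, up to randomized reductions. This is so even though checking them, or improving their length bound by a large enough constant factor, is PSPACE-hard. We close with three questions.

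Over polynomial-size domains, we have placed tutoring between the decisional Diffie–Hellman problem and Statistical Difference. Does the existence of learners that are hard to tutor on such domains characterize a standard cryptographic primitive?

Theorem 1.5 derives circuit lower bounds from a deterministic tutor. Is there a matching converse? The random lessons seem to be the main obstacle, since the tutor must commit to one of them without seeing which examples it conveys.

Finally, suppose the learner cooperates by naming an unseen example for as long as it has not identified the concept. Tutoring sequences can then be checked directly. How hard are they to find?

## APPENDIX

## A. SAMPLING FROM AN NP SET

**REMINDER OF LEMMA 2.1.** *Given a nondeterministic circuit accepting a nonempty $S\subseteq\{0,1\}^b$, a randomized polynomial-time algorithm with an NP oracle can output each $y\in S$ with probability at least $1/(64|S|)$.*

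PROOF. Let $J$ be the least power of two with $J\ge b+1$. In one *trial*, choose $j\in\{1,\dots,J\}$ uniformly and choose a uniformly random affine map $H:\mathbb F_2^b\to\mathbb F_2^j$. Let $Y$ be the number of $y\in S$ with $H(y)=0$.

Both "$Y\ge1$" and "$Y\ge2$" are NP statements, so the oracle tells us whether $Y=1$. If so, the trial *succeeds*, and we recover the unique $y$ bit by bit. Run $6J$ independent trials and output the result of the first success, or $0^b$ if there is none.

Let $\alpha_j=|S|/2^j$. Given $j$, pairwise independence implies $\mathbb E[Y]=\alpha_j$ and $\mathrm{Var}[Y]\le\alpha_j$. So $\Pr[Y=1\mid j]\le\min(\alpha_j,1)$. When $\alpha_j\ge4$, Chebyshev's inequality also bounds this probability by $4/\alpha_j$. Each of the ranges $\alpha_j\le1$, $1<\alpha_j<4$, and $\alpha_j\ge4$ therefore contributes at most 2 to $\sum_j\Pr[Y=1\mid j]$. Hence a trial succeeds with probability at most $6/J$.

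For $j=\lceil\log_2|S|\rceil+1$ we have $1/4<\alpha_j\le1/2$. With this $j$, a fixed $y\in S$ is the unique zero of $H$ in $S$ with probability at least
$$2^{-j}(1-\alpha_j)=\frac{\alpha_j(1-\alpha_j)}{|S|}\ge\frac{3}{16|S|}.$$
So a trial produces $y$ with probability at least $3/(16J|S|)$, which is at least $1/(32|S|)$ conditioned on success.

Summing over $y$, a trial succeeds with probability at least $3/(16J)$. Some trial thus succeeds with probability at least $1-e^{-9/8}>1/2$, and $y$ is output with probability at least $1/(64|S|)$. □
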